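# *Each rank for itself:* A CLOSED FORM FOR PARTIAL WASSERSTEIN DISTANCES ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balanced optimal transport on the line is solved by the quantile formula. Partial transport has so far been handled by algorithms, mostly for equally weighted points. We give it a closed form, valid for arbitrary finite measures, every convex ground cost and all transported masses. The problem splits into independent finite problems, one for each level of the difference of the two distribution functions. Equivalently, partial transport on the line is exactly a total variation denoising problem. We deduce that the signed measure of discarded mass is a 1-Lipschitz function of the data, in a family of norms that runs from the Kolmogorov distance to total variation. This yields distribution-free guarantees, at the optimal rate, on the subset that partial transport selects. They hold simultaneously over costs, masses and slicing directions. We also obtain near-linear exact solvers for arbitrary weights.

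## 1 INTRODUCTION

Much of the practical success of Optimal Transport (OT) rests on one fact: on the line, it suffices to match quantiles. This rule covers discrete and continuous measures and all convex costs. It makes sliced methods fast, and it reduces statistical questions about transport to questions about empirical distribution functions.

Partial OT (Caffarelli & McCann, 2010; Figalli, 2010) moves only a prescribed mass, so that outliers can stay behind. The quantile rule still describes how the selected mass moves, but it does not say which mass to select. The PAWL algorithm of Chapel & Tavenard (2025) makes this selection for all masses in $\mathcal O(n\log n)$ time, for equally weighted points and the Manhattan cost. Its authors ask for an extension to unequal weights and continuous distributions, and for statistical guarantees on the selected subset.

In this paper, we answer both questions by finding the partial counterpart of the quantile formula. Our starting point is the *differential rank*, which PAWL uses to locate its chains. We show that **different ranks do not interact in the choice of the discarded mass**. This is unexpected for a strictly convex cost, where the optimal plan links points of different ranks and one more unit of mass can change every pair.

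After some background, Section 3 states the closed form (Theorems 1 and 2). Section 4 derives the stability and statistical results (Theorems 3 and 4), and Section 5 works through examples.

## 2 BACKGROUND ON OPTIMAL TRANSPORT

Let $\mu,\nu$ be finite nonnegative measures on $\mathbb R$. They may have atoms, overlap, differ in mass and lack moments. Their right-continuous distribution functions are $F$ and $G$, and $G^{-1}(u)=\inf\{y:G(y)\ge u\}\in[-\infty,\infty]$. For a signed measure $\rho$, we write $\rho^\pm$ for its positive and negative parts and $|\rho|$ for its total variation norm.

Moving a unit of mass from $x$ to $y$ costs $h(y-x)$, where $h:\mathbb R\to[0,\infty)$ is convex and vanishes only at $0$. We write $h'$ for the left derivative, extended to $\pm\infty$ by monotonicity.

### 2.1 PARTIAL OPTIMAL TRANSPORT

A *partial plan* is a measure $\pi\ge0$ on $\mathbb R^2$ with marginals $\mu_\pi\le\mu$ and $\nu_\pi\le\nu$. These marginals are the selected subsets. The plan costs $C(\pi)=\int h(y-x)\,d\pi$, and

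$$\mathrm{PW}(s)=\min\{C(\pi):|\pi|=s\},\qquad 0\le s\le\min(|\mu|,|\nu|).$$

Partial plans form a convex, weakly compact set, so PW is convex and lower semicontinuous. Given a *price* $\lambda>0$, a plan is *$\lambda$-optimal* if it maximizes $\lambda|\pi|-C(\pi)$. Equivalently, it is optimal for its own mass $s$ and $\lambda\in\partial\mathrm{PW}(s)$.

We record the discarded mass by

$$\alpha_\pi=\mu-\mu_\pi,\qquad\beta_\pi=\nu-\nu_\pi,\qquad\tau_\pi=\alpha_\pi-\beta_\pi,\qquad L_\pi(t)=\tau_\pi((-\infty,t]).$$

### 2.2 PARTIAL OPTIMAL TRANSPORT ON THE LINE

For equal weights, Bai et al. (2023) treat one price in quadratic time. Angrick et al. (2026) extend PAWL to $h(z)=|z|^p$, with $p$ an integer, in $\mathcal O(pn\log^2n)$ time. Fast solvers with weights are known for the Manhattan cost (Jabłoński & Marciniak-Czochra, 2013; Sato et al., 2020) and when one measure is transported entirely (Aggarwal et al., 1995). Cances & Leclerc (2025) study the semi-discrete case. On the statistical side, Álvarez-Esteban et al. (2011) prove consistency for the quadratic cost, and del Barrio & Matrán (2013) obtain rates for the empirical cost.

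Several earlier ideas enter our proofs.

- Splitting a matching problem by rank is classical for linear and *concave* costs, where the plan itself respects ranks (Aggarwal et al., 1995; Delon et al., 2012).
- Shifted quantile maps appear in transport on the circle (Delon et al., 2010).
- For the Manhattan cost, the link with denoising is the known relation between the flat norm and $L^1$-TV (Morgan & Vixie, 2007).
- Solving total variation problems level by level goes back to Hochbaum (2001) and Chan & Esedoḡlu (2005).

To our knowledge, the decomposition for general convex costs and the resulting contraction theorem are new.

## 3 A CLOSED FORM ON THE LINE

All proofs are deferred to the Appendix.

### 3.1 RANKS AND CHAINS

Call a set *simple* if it is a finite union of intervals $[u,v)$, possibly unbounded. The finite left endpoints of its components are its *entries*, and the finite right endpoints are its *exits*.

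Functions of bounded variation (BV) are taken right-continuous. If $f$ is BV, then for almost every $\ell$ the set $\{f>\ell\}$ agrees up to a null set with a simple set, denoted $[f>\ell]$. The coarea formula (Ambrosio et al., 2000, Theorem 3.40) gives

$$(df)^+=\int\sum_{t\text{ entry of }[f>\ell]}\delta_t\,d\ell,\qquad (df)^-=\int\sum_{t\text{ exit of }[f>\ell]}\delta_t\,d\ell.\tag{1}$$

The differential rank is the BV function $R=F-G$.

**Definition 1** (Chains of rank $\ell$). *Let $t_1<\dots<t_{N_\ell}$ be the entries and exits of $[R>\ell]$. The chains of rank $\ell$ are the intervals $\mathscr C_i=[t_i,t_{i+1})$, $1\le i<N_\ell$. A set $I$ of chains is* sparse *if no two of them are adjacent.*

**Definition 2** (Weight of a chain). *Let $T_\ell(a)=G^{-1}(F(a)-\ell)$ be the quantile map shifted by $\ell$. The weight of $\mathscr C_i$ is*

$$g_i(\ell)=\int_{\mathscr C_i}\big|h'(T_\ell(a)-a)\big|\,da.$$

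Almost every rank has finitely many chains, whatever the measures. For equally weighted points these are the minimal chains of PAWL. For the Manhattan cost, the weight of a chain is its length. For the quadratic cost, it is twice the area between the graph of $T_\ell$ and the diagonal.

### 3.2 ONE FORMULA FOR ALL MASSES

For $0\le k\le N_\ell/2$, let $\gamma_\ell(k)$ be the least total weight of a sparse set of $k$ chains of rank $\ell$. The *marginal costs* of this rank are $b_{\ell,k}=\gamma_\ell(k)-\gamma_\ell(k-1)$ for $k\ge1$. We pool them into one measure on $[0,\infty)$:

$$\sigma=|\mu\wedge\nu|\,\delta_0+\int\sum_k\delta_{b_{\ell,k}}\,d\ell.$$

**Theorem 1** (Closed form). *For every $\lambda>0$,*

$$\max_\pi\big(\lambda|\pi|-C(\pi)\big)=\lambda|\mu\wedge\nu|+\int\max_{I\text{ sparse}}\sum_{i\in I}\big(\lambda-g_i(\ell)\big)\,d\ell.\tag{2}$$

*The measure $\sigma$ has mass $\min(|\mu|,|\nu|)$. If $q_\sigma$ is its quantile function, then for every admissible mass $s$,*

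$$\boxed{\ \mathrm{PW}(s)=\int_0^s q_\sigma(u)\,du.\ }$$

The numbers $b_{\ell,k}$ are what PAWL returns on $N_\ell$ points that alternate between source and target, with gaps $g_i(\ell)$. Every partial problem on the line is therefore a superposition of the simplest instances that PAWL solves.

### 3.3 ONE FUNCTION FOR THE PLAN

Let $\mathcal L$ be the set of BV functions $L$ with $L(-\infty)=0$ and $L(+\infty)=|\mu|-|\nu|$. Define

$$\Psi(a,u)=\int_{G(a)}^u h'(G^{-1}(v)-a)\,dv,\qquad E(L)=\int\Psi\big(a,F(a)-L(a)\big)\,da.$$

The function $\Psi(a,\cdot)$ is convex, takes values in $[0,\infty]$ and vanishes at $G(a)$. Hence $E$ is a convex, pointwise measure of the deviation of $L$ from $R$. Minimizing

$$J_\lambda(L)=E(L)+\tfrac\lambda2|dL|$$

is total variation denoising of the differential rank.

**Theorem 2** (Optimal plans). *For $\lambda>0$ and $L\in\mathcal L$, the following are equivalent.*

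1. *$L=L_\pi$ for some $\lambda$-optimal plan $\pi$.*
2. *$L$ minimizes $J_\lambda$ over $\mathcal L$.*
3. *For almost every $\ell$, $[L>\ell]=[R>\ell]\,\triangle\bigcup_{i\in I_\ell}\mathscr C_i$, where $I_\ell$ attains the maximum inside (2).*

*In that case $\alpha_\pi=(dL)^+$ and $\beta_\pi=(dL)^-$, and the monotone coupling of $\mu-\alpha_\pi$ with $\nu-\beta_\pi$ is $\lambda$-optimal. At almost every rank, one of the sets allowed in 3 contains all the others. These largest sets are the level sets of a solution $L^\star$.*

By (1), the rule for discarding is explicit. At each rank, keep the endpoints of the chains in $I_\ell$. Discard mass $d\ell$ from $\mu$ at every remaining entry, and from $\nu$ at every remaining exit.

The nestedness and uniqueness known from Caffarelli & McCann (2010) and Figalli (2010) take the following form in this generality.

**Proposition 1.** *Let $\pi$ and $\pi'$ be optimal for prices $0<\lambda\le\lambda'$, with $|\pi|\le|\pi'|$.*

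1. *Some optimal plan of mass $|\pi'|$ has marginals dominating those of $\pi$. Some optimal plan of mass $|\pi|$ has marginals dominated by those of $\pi'$.*
2. *If $\mu-\nu$ has no atom, all $\lambda$-optimal plans have the same marginals.*

### 3.4 ARBITRARY WEIGHTS IN NEAR-LINEAR TIME

Solving a single rank $\ell$ reveals where $L^\star$ lies above $\ell$ and where it lies below. A dichotomy on ranks gives the following.

**Proposition 2.** *Suppose that $\mu+\nu$ is supported on $N$ points, with arbitrary real weights. Count each arithmetic operation and each evaluation of $h$ as one step. A $\lambda$-optimal plan can be computed exactly in expected time $\mathcal O(N\log N)$. An optimal plan of prescribed mass can be computed exactly in expected time $\mathcal O(N\log^3N)$.*

## 4 THE SELECTED SUBSET AND SLICED PARTIAL WASSERSTEIN

For a signed measure $\rho$ and an integer $K\ge1$, let

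$$\|\rho\|_K=\sup\Big\{\sum_{i=1}^K|\rho(A_i)|:\ A_1,\dots,A_K\text{ disjoint intervals}\Big\}.$$

The norm $\|\cdot\|_1$ is within a factor 2 of the Kolmogorov norm, and $\|\rho\|_K$ increases to $|\rho|$ as $K\to\infty$.

**Theorem 3** (Contraction). *Let $\pi'$ be $\lambda$-optimal for $(\mu',\nu')$. For every other pair $(\mu,\nu)$ there is a $\lambda$-optimal plan $\pi$ such that*

$$\|\tau_\pi-\tau_{\pi'}\|_K\le\|\mu-\mu'\|_K+\|\nu-\nu'\|_K\qquad\text{for all }K.$$

The constant is 1 for every cost and price, and no margin, density or moment condition is needed.

Now let $\mu,\nu$ be probability measures, and let $\hat\mu,\hat\nu$ be the empirical measures of $n$ independent draws from each. Hats mark empirical quantities.

**Theorem 4** (Distribution-free guarantee). *There is an absolute constant $c_0$ with the following property. For $0<\varepsilon<1$, set*

$$\eta_K=c_0\sqrt{\frac{K+\log(1/\varepsilon)}n}.$$

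*With probability at least $1-\varepsilon$, both statements below hold for all costs $h$ at once.*

1. *For every price $\lambda$ and every empirical $\lambda$-optimal plan $\hat\pi$, there is a population $\lambda$-optimal plan $\pi$ with $\|\tau_{\hat\pi}-\tau_\pi\|_K\le\eta_K$ for all $K$.*
2. *Suppose that $\mu$ and $\nu$ are supported in an interval of length $\Delta$. Take any $K$ and $\lambda_0$ with $h(\pm\Delta/K)<\lambda_0$. Then*
$$|\hat\sigma([0,\lambda])-\sigma([0,\lambda])|\le\eta_K/2\qquad\text{for all }\lambda\ge\lambda_0.$$
*Moreover, for every mass $s>\sigma([0,\lambda_0])+\eta_K/2$ and every empirical optimal plan $\hat\pi$ of mass $s$, there is a population optimal plan $\pi$ of mass $s$ with*
$$\|\hat\mu_{\hat\pi}-\mu_\pi\|_K\le4\eta_K,\qquad\|\hat\nu_{\hat\pi}-\nu_\pi\|_K\le4\eta_K.$$

As $\lambda_0\to0$, $\sigma([0,\lambda_0])$ decreases to the common mass $|\mu\wedge\nu|$. For bounded supports, the selected subsets therefore converge at rate $n^{-1/2}$ at every mass of positive cost. Because the statement is uniform, the mass may be chosen after seeing the data, as the elbow rule of Chapel & Tavenard does.

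Their Sliced-PW also chooses a projection direction from the data. This choice costs little.

**Corollary 1.** *Let $\mu,\nu$ be probability measures on $\mathbb R^d$. Theorem 4 holds simultaneously for their projections on all directions, with $\eta_K=c_0\sqrt{(K+d\log(2d)+\log(1/\varepsilon))/n}$.*

## 5 EXAMPLES

### 5.1 UNEQUAL WEIGHTS

Take $\mu=\delta_0+\frac32\delta_1+\delta_5$, $\nu=\delta_2+\delta_4+\delta_9$ and $h(z)=z^2$.

| Ranks | Chains | Weights | Marginal costs |
|---|---|---|---|
| $(3/2,5/2)$ | $[1,2)$ | $1$ | $1$ |
| $(1,3/2)$ | $[1,4),[4,5),[5,9)$ | $9,1,16$ | $1,24$ |
| $(1/2,1)$ | $[0,4),[4,5),[5,9)$ | $12,1,16$ | $1,27$ |

Thus $\sigma=2\delta_1+\frac12\delta_{24}+\frac12\delta_{27}$, which gives $\mathrm{PW}(2)=2$, $\mathrm{PW}(5/2)=14$ and $\mathrm{PW}(3)=27.5$. The last plan discards half of $\delta_0$, and its cost is indeed $\frac12\cdot4+\frac12\cdot1+9+16$.

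### 5.2 CONTINUOUS DISTRIBUTIONS

Let $\mu$ and $\nu$ be uniform on $[0,1]$ and $[t,1+t]$, with $0<t\le1$. Each rank $\ell\in(0,t)$ has the single chain $[\ell,1+t-\ell)$, of weight $(1-\ell)h'(t-\ell)+h(t-\ell)$. Integrating over $\ell\in(1-s,t)$ gives $\mathrm{PW}(s)=s\,h(s-1+t)$ for $s\ge1-t$.

### 5.3 OPTIMALITY OF THE RATE

Let $2\le K\le n$, and let $\mu$ be arbitrary on $K$ fixed sites. Let $\nu$ be a Dirac mass so distant that every move costs more than $\lambda$. Then $\tau_\pi=\mu-\nu$, so estimating $\tau_\pi$ in $\|\cdot\|_K$ requires estimating $\mu$ in $\ell^1$. The minimax risk of that problem has order $\sqrt{K/n}$ (Han et al., 2015). No estimator can therefore improve the rate in part 1 of Theorem 4.

## 6 CONCLUSION AND PERSPECTIVES

Partial transport on the line has a closed form as general as the quantile formula. One shifts the quantile map, weighs the chains of each rank and pools the marginal costs. The selected subset then inherits the statistical behavior of the empirical distribution function.

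Two limits remain. With arbitrary weights, Proposition 2 treats one price or one mass at a time. Corollary 1 controls the selected subsets along the chosen direction, but not the cost of the plan lifted to $\mathbb R^d$, which also depends on the orthogonal coordinates.

# A APPENDIX

## A.1 PROOFS

A simple set $S$ is *subordinate* to a simple set $S'$ if they agree near $\pm\infty$, every entry of $S$ is an entry of $S'$, and every exit of $S$ is an exit of $S'$. We write $\mathrm{Per}(S)$ for the number of entries and exits of $S$.

**Lemma 1** (Stacking). *Let $f$ be BV. For $\ell$ in a set $\Lambda$ of full measure, let $S_\ell$ be subordinate to $[f>\ell]$ and nonincreasing in $\ell$. Then there is a BV function $u$ with $[u>\ell]=S_\ell$ for almost every $\ell$. It has the same limits as $f$ at $\pm\infty$, and $(du)^\pm\le(df)^\pm$.*

*Proof.* Put $u(a)=\sup\{\ell\in\Lambda:a\in S_\ell\}$. This function is bounded, since $S_\ell=\emptyset$ above $\sup f$ and $S_\ell=\mathbb R$ below $\inf f$. It is Borel, since $\{u>\ell\}$ is an increasing countable union of simple sets.

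For $\ell\in\Lambda$ we have $\{u>\ell\}\subset S_\ell\subset\{u\ge\ell\}$, and $\{u=\ell\}$ is null for all but countably many $\ell$. By the coarea formula, the essential variation of $u$ is $\int\mathrm{Per}(S_\ell)\,d\ell\le|df|$. Take the right-continuous representative. Then (1) gives $(du)^\pm\le(df)^\pm$. The limits of $u$ and $f$ agree because almost all their level sets agree near $\pm\infty$. $\square$

**Lemma 2** (Relaxation). *Every partial plan satisfies $C(\pi)\ge E(L_\pi)$. Equality holds if $\pi$ is the monotone coupling of its marginals and*

$$R(t)\le L_\pi(t)\quad\text{and}\quad L_\pi(t-)\le R(t-)\qquad\text{for }\beta_\pi\text{-almost every }t.\tag{3}$$

*Proof.* Let $\kappa_\pm$ be the measures on $[0,\infty)$ such that $\kappa_\pm([0,z])$ is the right derivative of $z\mapsto h(\pm z)$. Then

$$h(y-x)=\int(y-x-z)_+\,d\kappa_+(z)+\int(x-y-z)_+\,d\kappa_-(z).$$

Fubini's theorem gives the classical Hoeffding-type identity

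$$C(\pi)=\iint\pi(x\le a,\ y>a+z)\,d\kappa_+(z)\,da+\iint\pi(x>a,\ y\le a-z)\,d\kappa_-(z)\,da.$$

Since $G(y)<v$ if and only if $y<G^{-1}(v)$, it also gives

$$\Psi(a,u)=\int\big(u-G(a+z)\big)_+d\kappa_+(z)+\int\big(G(a-z)-u\big)_+d\kappa_-(z).$$

Let $F_\pi,G_\pi$ be the distribution functions of the marginals of $\pi$, and put $U=F-L_\pi$. Then

$$\pi(x\le a,\ y>a+z)\ge\big(F_\pi(a)-G_\pi(a+z)\big)_+=\big(U(a)-G(a+z)+\beta_\pi((a,a+z])\big)_+,$$

$$\pi(x>a,\ y\le a-z)\ge\big(G_\pi(a-z)-F_\pi(a)\big)_+=\big(G(a-z)-U(a)+\beta_\pi((a-z,a])\big)_+.$$

Dropping the nonnegative $\beta_\pi$ terms proves $C(\pi)\ge E(L_\pi)$.

For the monotone coupling, the two displayed inequalities are equalities. Assume (3) as well, and note that $R-L_\pi=F_\pi-G_\pi$.

- If $\beta_\pi((a,a+z])>0$, some $t$ in this interval satisfies $F_\pi(a)\le F_\pi(t)\le G_\pi(t)\le G_\pi(a+z)$.
- If $\beta_\pi((a-z,a])>0$, some $t$ in this interval satisfies $G_\pi(a-z)\le G_\pi(t-)\le F_\pi(t-)\le F_\pi(a)$.

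So whenever a $\beta_\pi$ term is positive, the positive part containing it is zero. Dropping these terms then changes nothing. $\square$

We now fix one rank. Call $\ell$ *regular* if $[R>\ell]$ exists, $\{R=\ell\}$ is null and $\ell\notin\{0,|\mu|-|\nu|\}$. Almost every rank is regular. Put $w_\ell(a)=h'(T_\ell(a)-a)$, which is nonincreasing in $\ell$.

If $R(a)>\ell$, then $T_\ell(a)>a$ and $w_\ell(a)>0$. If $R(a)<\ell$ and $G$ is continuous at $a$, then $T_\ell(a)<a$ and $w_\ell(a)<0$. The monotone map $T_\ell$ thus crosses the diagonal at both ends of a chain, and it sends almost every point of the chain into its closure. In particular,

$$0<g_i(\ell)\le r\max_{[-r,r]}|h'|,\qquad r=t_{i+1}-t_i.\tag{4}$$

For a simple set $S$ that agrees with $[R>\ell]$ near $\pm\infty$, define

$$e_\ell(S)=\int_{S\triangle[R>\ell]}|w_\ell|+\frac\lambda2\mathrm{Per}(S)=\int_{S^c}w_\ell^++\int_Sw_\ell^-+\frac\lambda2\mathrm{Per}(S).$$

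The substitution $v=F(a)-\ell$ shows that $\Psi(a,F(a)-L(a))$ is the integral of $|w_\ell(a)|$ over the ranks between $L(a)$ and $R(a)$. Together with (1), this gives

$$J_\lambda(L)=\int e_\ell([L>\ell])\,d\ell\qquad(L\in\mathcal L).\tag{5}$$

**Lemma 3** (One rank). *For regular $\ell$, the minimizers of $e_\ell$ are the sets in statement 3 of Theorem 2. They are subordinate to $[R>\ell]$, and*

$$\min e_\ell=\frac\lambda2N_\ell-\max_{I\text{ sparse}}\sum_{i\in I}(\lambda-g_i(\ell)).$$

*There is a largest minimizer, and it is nonincreasing in $\ell$.*

*Proof.* Suppose that $e_\ell(S)<\infty$ and that some entry $t$ of $S$ is not an entry of $[R>\ell]$. Then the two sets disagree immediately to the left or immediately to the right of $t$. Move $t$ in that direction, up to the next endpoint of either set. Such an endpoint exists because the sets agree near $\pm\infty$. The perimeter does not increase, and the integral strictly decreases. Exits are treated in the same way.

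All endpoints stay in a fixed finite set, so this process stops at a subordinate set. There are finitely many subordinate sets. Hence minimizers exist, and all of them are subordinate.

A subordinate set differs from $[R>\ell]$ on a set $I$ of chains. If two adjacent chains belonged to $I$, their common endpoint would be an endpoint of the wrong type, so $I$ is sparse. Conversely, flipping a sparse set $I$ removes $2|I|$ endpoints and gives a subordinate set. Its energy is $\frac\lambda2(N_\ell-2|I|)+\sum_{i\in I}g_i(\ell)$. This proves the first two claims.

Let $\ell\le\ell'$, with respective minimizers $S$ and $S'$. Near $\pm\infty$ we have $S'\subset S$, so $S\cup S'$ is admissible at $\ell$ and $S\cap S'$ is admissible at $\ell'$. Moreover,

$$e_\ell(S\cup S')+e_{\ell'}(S\cap S')\le e_\ell(S)+e_{\ell'}(S').$$

Indeed, the perimeter is submodular, and the integrands differ only on $S'\setminus S$, where $w_\ell^-+w_{\ell'}^+\le w_{\ell'}^-+w_\ell^+$. Hence $S\cup S'$ minimizes $e_\ell$. The case $\ell=\ell'$ gives a largest minimizer, and the case $\ell<\ell'$ gives its monotonicity. $\square$

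**Lemma 4** (Contact). *Let $L\in\mathcal L$ be such that $[L>\ell]$ is subordinate to $[R>\ell]$ for almost every $\ell$. Then $(dL)^\pm\le(\mu-\nu)^\pm$, and*

$$R(t)\le L(t)\le L(t-)\le R(t-)\quad(dL)^-\text{-a.e.},\qquad R(t-)\le L(t-)\le L(t)\le R(t)\quad(dL)^+\text{-a.e.}$$

*Proof.* The domination follows from (1). Also by (1), $(dL)^-$ is carried by points $t$ that are exits of both $[L>\ell]$ and $[R>\ell]$ for some $\ell$. At such a point,

$$L(t)\le\ell\le L(t-)\qquad\text{and}\qquad R(t)\le\ell\le R(t-).$$

If $L$ is continuous at $t$, this is the claim. Otherwise $t$ is an exit of $[L>\ell']$, and hence of $[R>\ell']$, for almost every $\ell'\in(L(t),L(t-))$. That whole interval therefore lies in $[R(t),R(t-)]$. Entries are symmetric. $\square$

***Proof of Theorem 2.*** Maximizing $\lambda|\pi|-C(\pi)$ amounts to minimizing

$$Q(\pi)=C(\pi)+\tfrac\lambda2(|\alpha_\pi|+|\beta_\pi|)=\tfrac\lambda2(|\mu|+|\nu|)-\big(\lambda|\pi|-C(\pi)\big).$$

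By Lemmas 1 and 3, the largest minimizers of the $e_\ell$ are the level sets of some $L^\star\in\mathcal L$. In particular, $\ell\mapsto\min e_\ell$ is measurable. By (5),

$$\min J_\lambda=\int\min e_\ell\,d\ell\le J_\lambda(R)<\infty,$$

and statements 2 and 3 are equivalent.

Let $L$ satisfy them. By Lemma 4, the measures $\mu-(dL)^+$ and $\nu-(dL)^-$ are nonnegative. They have equal masses because $L\in\mathcal L$. Their monotone coupling $\pi$ has $L_\pi=L$, and it satisfies (3) by Lemma 4. Lemma 2 then gives $Q(\pi)=J_\lambda(L)=\min J_\lambda$.

For an arbitrary plan, Lemma 2 and the inequality $|dL_\pi|\le|\alpha_\pi|+|\beta_\pi|$ give

$$Q(\pi)\ge J_\lambda(L_\pi)\ge\min J_\lambda.$$

Thus $\min Q=\min J_\lambda$, and statement 2 implies statement 1. If $\pi$ is $\lambda$-optimal, both inequalities are equalities. The second shows that $L_\pi$ minimizes $J_\lambda$. The first forces $\alpha_\pi$ and $\beta_\pi$ to be mutually singular, so they equal $(dL_\pi)^+$ and $(dL_\pi)^-$. $\square$

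***Proof of Theorem 1.*** We have just seen that $\min Q=\int\min e_\ell\,d\ell$. Insert the value from Lemma 3, and use

$$\int N_\ell\,d\ell=|\mu-\nu|=|\mu|+|\nu|-2|\mu\wedge\nu|.$$

This gives (2).

Sparse sets are the matchings of the path $t_1,\dots,t_{N_\ell}$. The symmetric difference of optimal matchings of sizes $k-1$ and $k+1$ has a component with one more edge from the larger matching. Exchanging that component produces two matchings of size $k$. Hence $\gamma_\ell$ is convex, and

$$\max_{I\text{ sparse}}\sum_{i\in I}(\lambda-g_i(\ell))=\sum_k(\lambda-b_{\ell,k})_+.$$

This expression is measurable in $\ell$ for every rational $\lambda$, so the $b_{\ell,k}$ are measurable. The integer $N_\ell$ is odd exactly for ranks between $0$ and $|\mu|-|\nu|$. Therefore

$$|\sigma|=|\mu\wedge\nu|+\tfrac12\Big(|\mu-\nu|-\big||\mu|-|\nu|\big|\Big)=\min(|\mu|,|\nu|).$$

By (2), the Legendre transform of PW is $\lambda\mapsto\int(\lambda-b)_+\,d\sigma(b)$. For $\lambda\le0$ both sides vanish. This is also the transform of $s\mapsto\int_0^sq_\sigma$. Two convex lower semicontinuous functions with the same transform coincide. $\square$

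The remaining proofs use a *leveling*, a construction from mathematical morphology (Meyer, 2004).

**Lemma 5** (Leveling). *Let $D$ and $P$ be BV functions with $D(\pm\infty)=P(\pm\infty)$. There is a BV function $Z$ with these limits such that*

1. *$Z$ lies between $D$ and $P$ almost everywhere;*
2. *$(dZ)^\pm\le(dD)^\pm$;*
3. *$\|dZ\|_K\le\|dP\|_K$ for all $K$, and hence $|dZ|\le|dP|$.*

*Proof.* For almost every $\ell$, build a set $S_\ell$ in two steps. First delete the components of $[D>\ell]$ that miss $[P>\ell]$. Then add every component of the new complement that is contained in $[P>\ell]$.

Both operations are monotone in each of their two input sets, so $S_\ell$ is nonincreasing in $\ell$. They only remove endpoints and never delete or add an unbounded component, so $S_\ell$ is subordinate to $[D>\ell]$. Lemma 1 provides $Z$ with property 2. Property 1 follows from

$$[D>\ell]\cap[P>\ell]\subset S_\ell\subset[D>\ell]\cup[P>\ell].$$

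By construction, every component of $S_\ell$ contains a point where $P>\ell$, and every component of its complement contains a point where $P\le\ell$.

The norm $\|dZ\|_K$ is the supremum of $\sum_i|Z(v_i)-Z(u_i)|$ over at most $K$ nonoverlapping intervals $(u_i,v_i]$. Fix such a family, with nonzero increments. In each interval, call *high* the endpoint where $Z$ is larger, and call the other *low*. We apply two operations to consecutive intervals, neither of which decreases the sum.

- If their facing endpoints are both high or both low, replace both endpoints by the more extreme one.
- If one facing endpoint is high and the other low, and the high value does not exceed the low value, merge the two intervals.

We end with points $p_1<\dots<p_M$ that are alternately high and low, each high value strictly exceeding its neighbors. The sum consists of at most $K$ of the differences $|Z(p_{j+1})-Z(p_j)|$.

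Choose a level $\ell_j$ slightly below $Z(p_j)$ if $p_j$ is high, and slightly above if it is low, with $[Z>\ell_j]=S_{\ell_j}$. Let $A_j$ be the component containing $p_j$, of $S_{\ell_j}$ in the first case and of its complement in the second. Since the sets $S_\ell$ are nested, consecutive intervals $A_j$ are disjoint.

Pick $p'_j\in A_j$ with $P(p'_j)>\ell_j$ if $p_j$ is high, and with $P(p'_j)\le\ell_j$ if it is low. The points $p'_j$ are increasing, and $|P(p'_{j+1})-P(p'_j)|\ge|\ell_{j+1}-\ell_j|$. Letting $\ell_j\to Z(p_j)$ proves property 3. $\square$

***Proof of Proposition 1.*** Put $L=L_\pi$ and $L'=L_{\pi'}$. Apply Lemma 5 with $D=L$ and $P=L'$, and set $W=L+L'-Z$. Convexity of $\Psi$ gives $E(W)+E(Z)\le E(L)+E(L')$. Also

$$|dW|\le|dL'|+|d(L-Z)|=|dL'|+|dL|-|dZ|.\tag{6}$$

It follows that

$$J_\lambda(W)+J_{\lambda'}(Z)\le J_\lambda(L)+J_{\lambda'}(L')-\tfrac{\lambda'-\lambda}2\big(|dL'|-|dZ|\big).$$

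The subtracted term is nonnegative, and $L,L'$ are minimizers, so equality holds throughout. Thus $W$ minimizes $J_\lambda$ and $Z$ minimizes $J_{\lambda'}$. We have $(dZ)^\pm\le(dL)^\pm$, and equality in (6) gives $(dL')^\pm\le(dW)^\pm$.

A minimizer $L$ corresponds to the mass $(|\mu|+|\nu|-|dL|)/2$. If $\lambda<\lambda'$, equality forces $|dZ|=|dL'|$ and $|dW|=|dL|$, so $Z$ and $W$ give the required plans. If $\lambda=\lambda'$, then $|dZ|\le|dL'|\le|dL|\le|dW|$. Suitable convex combinations of $Z$ with $L$, and of $W$ with $L'$, then have the required masses. This proves part 1.

For part 2, $R$ is continuous, and by Lemma 4 so is every minimizer. Let $L_0,L_1$ be minimizers. Their average $L$ is also a minimizer, with no cancellation in its variation, so $(dL)^\pm=\frac12((dL_0)^\pm+(dL_1)^\pm)$. Lemma 4 gives $L_i=R=L$ almost everywhere for the variation of $L_i$. Hence $D=L_1-L_0$ vanishes almost everywhere for its own variation. Then $d(D^2)=2D\,dD=0$, and $D=0$. $\square$

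***Proof of Theorem 3.*** Exchanging the two measures only replaces $h(z)$ by $h(-z)$ and changes the sign of $\tau$. By the triangle inequality, it is therefore enough to treat the case $\nu=\nu'$. The two functionals $J_\lambda$ and $J'_\lambda$ then share the same $\Psi$.

Let $L'=L_{\pi'}$, and let $L$ be any minimizer of $J_\lambda$. The functions $D=L-L'$ and $P=F-F'$ have the same limits at $\pm\infty$. Take $Z$ from Lemma 5. Then $L'+Z$ is admissible for $J_\lambda$, and $L-Z$ is admissible for $J'_\lambda$.

By property 2, $dZ=\theta\,dD$ for some Borel function $0\le\theta\le1$. Hence

$$d(L'+Z)=\theta\,dL+(1-\theta)\,dL',\qquad d(L-Z)=(1-\theta)\,dL+\theta\,dL',$$

and their total variations add up to at most $|dL|+|dL'|$.

By property 1, the values $F-(L'+Z)$ and $F'-(L-Z)$ lie between $F-L$ and $F'-L'$, and the two pairs have the same sum. Convexity of $\Psi(a,\cdot)$ now gives

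$$J_\lambda(L'+Z)+J'_\lambda(L-Z)\le J_\lambda(L)+J'_\lambda(L').$$

So $L'+Z$ minimizes $J_\lambda$. By Theorem 2 it equals $L_\pi$ for a $\lambda$-optimal plan $\pi$. Since $\tau_\pi-\tau_{\pi'}=dZ$ and $dP=\mu-\mu'$, property 3 concludes the proof. $\square$

***Proof of Theorem 4.*** We have $\|\rho\|_K\le2\sup_A|\rho(A)|$, where $A$ ranges over unions of at most $K$ intervals. This class has VC dimension $2K$. For a class of VC dimension $v$, the expected uniform deviation of an empirical measure is $\mathcal O(\sqrt{v/n})$ (Devroye & Lugosi, 2001, Chapters 3–4). Apply the bounded differences inequality with failure probability $\varepsilon2^{-K-1}$, for each $K$ and each sample. With probability at least $1-\varepsilon$,

$$\|\hat\mu-\mu\|_K+\|\hat\nu-\nu\|_K\le\eta_K\qquad\text{for all }K.\tag{7}$$

The rest of the proof is deterministic. Part 1 is Theorem 3.

For part 2, cut the supporting interval into $K$ cells of length $\Delta/K$. Let $\lambda\ge\lambda_0$. A $\lambda$-optimal plan cannot discard mass from both measures in one cell, because matching some of that mass would cost less than $\lambda$ per unit. So for $\lambda$-optimal plans $\pi,\hat\pi$ and any interval $A$ inside a cell,

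$$|(\alpha_{\hat\pi}-\alpha_\pi)(A)|+|(\beta_{\hat\pi}-\beta_\pi)(A)|=|(\tau_{\hat\pi}-\tau_\pi)(A)|.$$

Suppose that $\pi$ and $\hat\pi$ are related by Theorem 3. Summing over the cells shows that their masses differ by at most $\eta_K/2$. The cells cut any $K$ disjoint intervals into at most $2K$ pieces, so $\|\alpha_{\hat\pi}-\alpha_\pi\|_K\le2\eta_K$, and likewise for $\beta$. With (7), this gives

$$\big||\hat\pi|-|\pi|\big|\le\eta_K/2,\qquad\|\hat\mu_{\hat\pi}-\mu_\pi\|_K\le3\eta_K,\qquad\|\hat\nu_{\hat\pi}-\nu_\pi\|_K\le3\eta_K.\tag{8}$$

By Theorem 1, $\sigma([0,\lambda])$ is the largest mass of a $\lambda$-optimal plan. Applying Theorem 3 and (8) in both directions proves the bound on $\hat\sigma-\sigma$.

Finally, let $\hat\pi$ be optimal for a mass $s>\sigma([0,\lambda_0])+\eta_K/2$. By (4), $\sigma$ and $\hat\sigma$ have bounded support, so both profiles have a subgradient at $s$. These subgradients are at least $\lambda_0$, because $s$ exceeds both $\sigma([0,\lambda_0])$ and $\hat\sigma([0,\lambda_0])$. Thus $\hat\pi$ is $\lambda$-optimal for some $\lambda\ge\lambda_0$, and some population $\lambda$-optimal plan satisfies (8). Proposition 1 brings the mass of that plan to $s$, while changing each marginal by at most $\eta_K/2$ in total variation. $\square$

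***Proof of Corollary 1.*** It suffices to prove (7) uniformly over directions. Consider the sets $\{x:\langle x,\theta\rangle\in A\}$, where $A$ is a union of at most $K$ intervals.

On $v\ge2K$ points, the order of the projections is determined by the face containing $\theta$ in an arrangement of $\binom v2$ hyperplanes. There are $v^{\mathcal O(d)}$ such faces. For each order, at most $(ev/2K)^{2K}$ subsets are cut out. Shattering therefore requires $2^v\le v^{\mathcal O(d)}(ev/2K)^{2K}$, which gives $v=\mathcal O(K+d\log(2d))$. The proof of (7) applies with this VC dimension. $\square$

## A.2 COMPUTATIONAL COMPLEXITY

***Proof of Proposition 2.*** Sort the support points $z_1<\dots<z_N$. Put $F_k=F(z_k)$, $G_k=G(z_k)$ and $F_0=G_0=0$. The solution $L^\star$ has a constant value $L_k$ on the *gap* $[z_k,z_{k+1})$. On the two unbounded gaps, $L_0=0$ and $L_N=|\mu|-|\nu|$.

At rank $\ell$, the *state* of a gap says whether it belongs to $S$. Giving gap $k$ the state opposite to its state in $[R>\ell]$ adds

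$$|h(y-z_k)-h(y-z_{k+1})|,\qquad y=G^{-1}(F_k-\ell),\tag{9}$$

to the integral in $e_\ell$, whenever $y$ is finite.

**Blocks.** A *block* is a range $p,\dots,q$ of bounded gaps, together with an open interval, its *window*, that contains $L_p,\dots,L_q$. We require each neighboring gap either to be unbounded or to have its value outside the window, on a known side. The initial block is $1,\dots,N-1$, with window $\mathbb R$.

The function $U=F-L^\star$ increases from $0$ to $|\nu|$. Wherever $L^\star$ jumps, Lemma 4 gives $G(t-)\le U(t)$ and $U(t-)\le G(t)$. Each end of a block is a jump of $L^\star$ or an end of the support. Hence

$$G_{p-1}\le F_k-L_k\le G_{q+1}\qquad(p\le k\le q).\tag{10}$$

The *candidates* of the block are the values $F_i-G_j$ in its window, with $p-1\le i,j\le q+1$, counted with multiplicity.

**Solving one rank in a block.** Let $\ell$ be a rank in the window that is not a candidate. By (10), a gap with $F_k-\ell<G_{p-1}$ has $L_k<\ell$, and a gap with $F_k-\ell>G_{q+1}$ has $L_k>\ell$.

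The remaining *free* gaps are consecutive, and their two neighbors have known states. For free gaps, the point $y$ in (9) lies among $z_p,\dots,z_{q+1}$ and is nondecreasing in $k$. A single merge therefore finds all the costs (9).

A dynamic program with two states per gap then minimizes $e_\ell$ over the free gaps, breaking ties toward the largest set. The largest global minimizer obeys the imposed states, so the output is its restriction to the block. The time is linear in the size of the block.

This computation is the same for all ranks between two consecutive candidates. In particular, each $L_k$ is a candidate of its block.

**One price.** In each round, every block draws a uniformly random candidate $\ell$. This takes linear time, because a merge counts the candidates for each $i$. The block solves the ranks just above and just below $\ell$, which compares each of its values $L_k$ with $\ell$. Gaps with $L_k=\ell$ are finished. Maximal runs above or below $\ell$ become new blocks, with the corresponding part of the window.

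A round takes $\mathcal O(N)$ time. As in quickselect, the expected number of candidates in the block of a given gap shrinks by a factor of at most $3/4$ per round. After $r$ rounds, some gap is unfinished with probability at most $N(N+1)^2(3/4)^r$. The expected number of rounds is thus $\mathcal O(\log N)$. Once $L^\star$ is known, the monotone coupling of Theorem 2 takes $\mathcal O(N)$ further steps.

**One mass.** If $s\le|\mu\wedge\nu|$, a diagonal plan is optimal. Otherwise $\partial\mathrm{PW}(s)$ is a nonempty subset of $(0,\infty)$, and we use parametric search (Megiddo, 1983).

The price enters the algorithm only through comparisons of affine functions. We can therefore run it at prices infinitesimally below and above a given $\lambda$. This yields $\lambda$-optimal plans of smallest and largest mass. If $s$ lies between these masses, a convex combination solves the problem. Otherwise we learn on which side of $\lambda$ the set $\partial\mathrm{PW}(s)$ lies. Call this a *test*. It takes expected time $\mathcal O(N\log N)$.

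Now run the rounds with an unspecified price, and maintain an open interval containing $\partial\mathrm{PW}(s)$. Consider one rank problem in a block. Merge consecutive free gaps that have the same state in $[R>\ell]$, and let the two known neighboring states play the role of the states near $\pm\infty$. The proof of Lemma 3 applies to this problem. Its minimizers therefore change only when the price crosses a marginal cost of the merged weights.

PAWL lists these $\mathcal O(N)$ critical prices, over all blocks, in $\mathcal O(N\log N)$ time. A binary search with $\mathcal O(\log N)$ tests either solves the problem or removes all of them from the maintained interval. In the second case the round has the same outcome for every remaining price, and we carry it out.

If all rounds finish, the resulting plan is optimal for every price in an open interval containing $\partial\mathrm{PW}(s)$. Its mass is then the only optimal mass at these prices, so it equals $s$. The rounds coincide with those of a run at any fixed price in $\partial\mathrm{PW}(s)$, so their expected number is $\mathcal O(\log N)$. The total expected time is $\mathcal O(N\log^3N)$. $\square$
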